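# Lagrange multipliers can be less integrable than transport densities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lagrange multipliers, gradient constraints, transport density, elastic-plastic torsion, nonsmooth domains

## Abstract

We compare the Lagrange multiplier of the constraint $|\nabla u|\le g$, in a Dirichlet problem with coercivity constant $\delta>0$, with the transport density, which corresponds to $\delta=0$. The domain is any bounded open subset of $\mathbb R^d$, $d\ge2$, the source is bounded, and $g$ is positive and of class $\mathscr C^2$.

If the transport density of the unit source belongs to $L^p$, with $\frac d{d-1}<p\le\infty$, we obtain a multiplier in $L^q$ for $q=\frac{2d-1}{d-1}\,\frac p{p+1}$. This exponent is smaller than $p$, and it is optimal already for $\mathscr C^1$ domains, with source and constraint equal to $1$ and any $0<\delta\le1$. Thus coercivity can destroy integrability.

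For source and constraint equal to $1$, we also treat planar $\mathscr C^{1,\alpha}$ domains with bounded transport density. There is a bounded multiplier if $\alpha\ge\frac12$. If $\alpha<\frac12$ and $0<\delta\le1$, the critical exponent is $\frac{3(1-\alpha)}{1-2\alpha}$.

## 1 Introduction

Fix a bounded open set $\Omega\subset\mathbb R^d$, $d\ge2$, a source $f\in L^\infty(\Omega)$ and a positive function $g$ of class $\mathscr C^2$ in a neighbourhood of $\overline\Omega$. Write $\mathrm{Lip}_0(\Omega)$ for the Lipschitz functions on $\mathbb R^d$ that vanish outside $\Omega$, and put
$$\mathbb K=\{v\in \mathrm{Lip}_0(\Omega):|\nabla v|\le g\text{ a.e. in }\Omega\}.$$
For $\delta\ge0$, the minimizers $u$ of $\int_\Omega(\frac\delta2|\nabla v|^2-fv)$ over $\mathbb K$ are characterized by
$$\delta\int_\Omega\nabla u\cdot\nabla(v-u)\ge\int_\Omega f(v-u)\qquad\forall v\in\mathbb K.\tag{1}$$
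The associated Lagrange multiplier problem asks for $(\lambda,u)\in L^1(\Omega)\times\mathbb K$ with
$$\begin{gathered}\int_\Omega\lambda\nabla u\cdot\nabla v=\int_\Omega fv\qquad\forall v\in \mathrm{Lip}_0(\Omega),\\ \lambda\ge\delta,\qquad(\lambda-\delta)(g-|\nabla u|)=0\quad\text{a.e. in }\Omega.\end{gathered}\tag{2}$$
If $(\lambda,u)$ solves (2), then $u$ solves (1). For $\delta>0$ and $f=g=1$ this is the elastic-plastic torsion problem. For $\delta=0$ it is the Monge-Kantorovich system. By a *transport density of $\Omega$* we mean a multiplier $\sigma$ for $\delta=0$ and $f=1$.

Bounded multipliers for the torsion problem in regular domains go back to Brezis [3] and Gerhardt [12]. Azevedo and Santos [2] allowed variable $f$ and $g$. For $\partial\Omega$ of class $\mathscr C^2$ and $\Delta g^2\le0$, they found multipliers $\lambda^\delta$ in every $L^q(\Omega)$, $q<\infty$, and solved the problem with $\delta=0$ by passing to the weak limit in these spaces. In Lipschitz domains they found multipliers only in $L^\infty(\Omega)'$. For later developments see [1, 13, 15].

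More is known when $\delta=0$ and $g=1$. Convex domains were treated by De Pascale, Evans and Pratelli [8]. Dweik and Santambrogio [9] proved that $\sigma$ is bounded under a uniform exterior ball condition. In an arbitrary domain, the results of Santambrogio [16] give $\sigma\in L^q(\Omega)$ for $q<d':=\frac d{d-1}$.

Some hypothesis on $\Omega$ is needed in [2], since a reentrant corner already makes $\sigma$ singular. The estimates of [2] are uniform in $\delta$, and $\delta>0$ is an elliptic regularization. One might therefore expect the singularities of $\sigma$ to be the only obstruction. We show that they are not, and we determine how much integrability is lost. For $d'<p\le\infty$ set
$$q_p=\frac{2d-1}{d-1}\,\frac{p}{p+1}=d'+\frac{p-d'}{p+1},\qquad q_\infty=\frac{2d-1}{d-1}.$$
Note that $d'<q_p<p$.

**Theorem 1.1.** *Let $\Omega$, $f$ and $g$ be as above. For each $\delta\ge0$, problem (2) has a solution $(\lambda^\delta,u^\delta)$ with the following properties, where $C$ is independent of $\delta$ and $f$.*

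a) *For all $s>0$, $\ |\{\lambda^\delta>s\}|\le C(\delta+\|f\|_\infty)^{d'}s^{-d'}$.*

b) *If $\Omega$ has a transport density $\sigma\in L^p(\Omega)$, with $d'<p\le\infty$, then*
$$\lambda^\delta\le\|f\|_\infty\,\sigma+C(\delta+\|f\|_\infty)+\pi^\delta,\qquad\|\pi^\delta\|_{q_p}\le C\,\delta^{\frac d{2d-1}}\big(\|f\|_1\|\sigma\|_p\big)^{\frac{d-1}{2d-1}}.$$
*In particular $\lambda^\delta\in L^{q_p}(\Omega)$. Along a sequence $\delta\to0$, the pairs $(\lambda^\delta,u^\delta)$ converge to a solution for $\delta=0$, the first component weakly in $L^{q_p}(\Omega)$ and the second uniformly.*

For $\delta=0$ the term $\pi^\delta$ vanishes, so every bounded source has a multiplier in $L^p(\Omega)$. Our main result shows that this fails for $\delta>0$.

**Theorem 1.2.** *Let $d\ge2$, $d'<p\le\infty$ and $f=g=1$. There is a bounded $\mathscr C^1$ domain $\Omega\subset\mathbb R^d$, homeomorphic to a ball, with a transport density in $L^p(\Omega)$, such that for every $0<\delta\le1$ every solution of (2) satisfies*
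$$\lambda\notin L^q(\Omega)\qquad\text{for all }q>q_p.$$

For instance, in a planar $\mathscr C^1$ domain the limit problem may have a bounded multiplier for every bounded source, while the $L^q$ conclusions of [2, Theorems 1.1 and 1.2] fail for every $q>3$. In the plane we also find the boundary regularity at which this stops.

**Theorem 1.3.** *Let $d=2$, $f=g=1$ and $0<\alpha\le1$. For $\alpha<\frac12$ put $q(\alpha)=\frac{3(1-\alpha)}{1-2\alpha}$.*

a) *Let $\Omega$ be a bounded $\mathscr C^{1,\alpha}$ domain with a bounded transport density, and let $\delta>0$. If $\alpha\ge\frac12$, the multiplier of Theorem 1.1 is bounded. If $\alpha<\frac12$, it satisfies $|\{\lambda^\delta>s\}|\le C(\Omega,\alpha,\delta)\,s^{-q(\alpha)}$ for all $s>0$.*

b) *For each $\alpha<\frac12$ there is such a domain, simply connected, in which for every $0<\delta\le1$ no solution of (2) has $\lambda\in L^q(\Omega)$ with $q>q(\alpha)$.*

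We do not decide whether $\lambda^\delta\in L^{q(\alpha)}(\Omega)$ always holds in a).

The loss comes from a formula along the curves on which the constraint is active. If such a curve leaves $\partial\Omega$ at $t=0$ and stops at $t=\ell$, and $J$ is the Jacobian of the family of curves, then
$$\lambda^\delta(t)J(t)=\delta J(\ell)+\int_t^\ell fJ.$$
The integral is the term known for $\delta=0$ from Cannarsa and Cardaliaguet [6] and from [7]. It is small on short curves. The first term is a flux entering from the elastic region, and it contains no factor of length. Our domains have many shallow pits. Each pit shelters a sharply curved part of the boundary from all long curves, but not from this flux.

Section 2 establishes the formula in an arbitrary open set. Theorems 1.1, 1.2 and 1.3 are proved in Sections 3, 4 and 5. Throughout, $n=d-1$, $\|\cdot\|_q$ is the norm of $L^q(\Omega)$, and $c$, $C$ are positive constants that may change from line to line.

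## 2 The problem along the rays

Extend $g$ from $\overline\Omega$ to a positive $\mathscr C^2$ function on $\mathbb R^d$, constant outside a ball, and put $G=g^2/2$. Let $D$ be the distance of the metric $g^2dx^2$. Then $\mathbb K$ consists of the functions that vanish outside $\Omega$ and are $1$-Lipschitz for $D$. Its largest element is $\psi=D(\cdot,\mathbb R^d\setminus\Omega)$.

Second derivative estimates for (1) go back to [5, 17]. We include a proof of the local one that we need.

**Lemma 2.1.** *If $\delta>0$, the solution of (1) belongs to $H^2_{loc}(\Omega)$.*

*Proof.* Let $\Theta_s$ be the flow of $\zeta\in\mathscr C_c^\infty(\Omega;\mathbb R^d)$. Put $u_s=u\circ\Theta_s$ and $\bar u=\frac12(u_s+u_{-s})$. Write $(\nabla u)\circ\Theta_{\pm s}=\xi\pm\xi'$. Then
$$|\xi|^2+|\xi'|^2\le\tfrac12(g^2\circ\Theta_s+g^2\circ\Theta_{-s})\le g^2+Cs^2,\qquad\nabla\bar u=\xi+s(D\zeta)^T\xi'+O(s^2).$$
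Hence $|\nabla\bar u|^2\le g^2-|\xi'|^2+C|s||\xi'|+Cs^2\le g^2+Cs^2$. So $(1-Cs^2)\bar u\in\mathbb K$ for small $s$, and (1) gives
$$\delta\int_\Omega\nabla u\cdot\nabla(u-\bar u)\le\|f\|_2\|u-\bar u\|_2+Cs^2.$$
Let $m^2=\|\nabla(u_s-u)\|_2^2+\|\nabla(u_{-s}-u)\|_2^2$. A change of variables shows that $s\mapsto\|\nabla u_s\|_2^2$ is smooth, so the left side is $\frac\delta4m^2+O(s^2)$. Also $2(\bar u-u)=w\circ\Theta_s-w$ with $w=u-u_{-s}$, so $\|u-\bar u\|_2\le C|s|m$. Therefore $m\le C|s|$, and $\zeta\cdot\nabla u\in H^1(\Omega)$. □

Fix $u\in\mathbb K$. Every Lipschitz curve satisfies
$$u(X(t_1))-u(X(t_0))\le\int_{t_0}^{t_1}\Big(\tfrac12|\dot X|^2+G(X)\Big)dt.\tag{3}$$
Call the curve *calibrated* if equality holds. It then minimizes the right side among curves with the same endpoints, and
$$|\dot X|=g(X),\qquad\tfrac d{dt}u(X)=g^2(X),\qquad\ddot X=\nabla G(X).$$
Distinct points satisfy $u(z)-u(x)=D(x,z)$ exactly when a calibrated curve goes from $x$ to $z$.

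A *ray* is a maximal calibrated curve $X:(a,b)\to\Omega$, and $T$ denotes the union of the rays. The durations $b-a$ are bounded by a constant depending on $\Omega$ and $g$. Since $u$ increases strictly along a ray, at most one of its endpoints lies on $\partial\Omega$.

Suppose that $X$ is calibrated on $[-\frac1k,0]$ and $X(0)=x$. Applying (3) to $X(t)+(1+kt)(z-x)$ and expanding, we get
$$u(z)\le u(x)+\dot X(0)\cdot(z-x)+C_k|z-x|^2\qquad\forall z\in\mathbb R^d.\tag{4}$$
A curve calibrated on $[0,\frac1k]$ gives the reverse inequality, with $-C_k$. Thus $u$ is differentiable on $T$, with $\nabla u(X)=\dot X$, and any calibrated curve meeting a ray has the same velocity there. In particular, rays are disjoint and their endpoints are not in $T$.

The next lemma adapts the ray decomposition of optimal transport [10, 11]. The use of Whitney extensions, and the perturbations in Proposition 2.3, follow Klartag [14].

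**Lemma 2.2.** *There are a Borel set $Y$, contained in countably many hyperplanes and meeting each ray once, and a function $J(t,y)$ with the following properties. Here $X(\cdot,y):(a(y),b(y))\to\Omega$ is the ray with $X(0,y)=y$, and $dy$ is $n$-dimensional measure.*

a) *For every Borel function $\chi\ge0$, $\ \int_T\chi\,dx=\int_Y\int_a^b\chi(X)J\,dt\,dy$.*

b) *For a.e. $y$, the function $J(\cdot,y)$ belongs to $\mathscr C^1[a,b]$, is positive in $(a,b)$, and satisfies*
$$c\Big(\frac{b-s}{b-t}\Big)^n\le\frac{J(s)}{J(t)}\le C\Big(\frac{s-a}{t-a}\Big)^n,\qquad a<t<s<b,\tag{5}$$
*with constants depending only on $\Omega$ and $g$.*

c) *If $u\in H^2_{loc}(\Omega)$, then $\dot J/J=\Delta u$ a.e. in $T$. For any two functions in $\mathbb K$, the quotients $\dot J/J$ agree at a.e. point that lies on rays of both and at which the functions coincide.*

d) *The endpoints of rays that lie in $\Omega$ form a null set.*

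*Proof.* a) Let $E_k$ be the compact set of midpoints of calibrated curves $[-\frac1k,\frac1k]\to\{\psi\ge\frac1k\}$. Then $T=\bigcup E_k$. By (4) and its reverse, $\nabla u$ is Lipschitz on $E_k$. Whitney's extension theorem gives $u_k\in\mathscr C^{1,1}(\mathbb R^d)$ with $u_k=u$ and $\nabla u_k=\nabla u$ on $E_k$.

By Fubini's theorem we can choose countably many hyperplanes orthogonal to the coordinate axes, dense in each direction, such that every $\nabla u_k$ is differentiable at a.e. point of each hyperplane. Every ray crosses one of them transversally. Cover these crossings by compact sets $S_i$ of transversal crossings, each lying in one hyperplane and one $E_k$. Take them so small that no ray meets $S_i$ twice. This is possible because, $u$ increasing at rate $g^2$, a return to a small set would take a short time, which transversality excludes.

Let $Y_i$ consist of the points of $S_i$ whose rays miss $S_1,\dots,S_{i-1}$, and put $Y=\bigcup Y_i$. These sets and the functions $a$, $b$ are Borel, as they are described by conditions on compact rational time intervals. On the hyperplane of $S_i$, define $X(t,y)$ by $\ddot X=\nabla G(X)$, $X(0)=y$, $\dot X(0)=\nabla u_{2k}(y)$. This map is locally Lipschitz, and injective on $\{y\in Y_i,\ a<t<b\}$. The area formula gives a), with $J=|\det Z|$ and $Z=D_{t,y}X$.

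b) and c) For a.e. $y\in Y_i$, the matrix $Z$ exists for all $t$ and solves $\ddot Z=D^2G(X)Z$. Moreover, $Z(0)$ is invertible and $\dot Z(0)=D^2u_{2k}(y)Z(0)$.

On the set of parameters where $X\in E_l$ we have $\dot X=\nabla u_l(X)$. At a.e. point of this set, therefore, $|\dot Z\xi|\le C_l|Z\xi|$ for all $\xi$. Each compact arc of a ray lies in some $E_l$, so Gronwall's lemma shows that $Z$ is invertible throughout $(a,b)$ for a.e. $y$. Null subsets of $T$ thus have null preimages, and the chain rule gives $A:=\dot ZZ^{-1}=D^2u_l(X)$ a.e. on $\{X\in E_l\}$. Since $\dot J/J=\operatorname{tr}A$, and the Hessians of two $H^2_{loc}$ functions agree a.e. on their coincidence set, c) follows.

The matrix $A$ solves $\dot A+A^2=D^2G$, so it remains symmetric. The unit vector $e=\dot X/g$ satisfies $Ae=\nabla g$. Applying the Cauchy-Schwarz inequality on $e^\perp$, we find for $\theta=\operatorname{tr}A$ that
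$$\dot\theta\le\Delta G-\tfrac1n(\theta-\nabla g\cdot e)^2.$$
For $C$ large, the functions $\frac n{t-t_0}+C$ are strict supersolutions for $t>t_0$. Hence $\theta\le\frac n{t-a}+C$. Reversing time gives $\theta\ge-\frac n{b-t}-C$. Integration yields (5).

d) By symmetry it suffices to consider the Borel set $N_k$ of points $x\notin T$ at which some calibrated curve $X:[-\frac1k,0]\to\{\psi\ge\frac1k\}$ ends. The infimum $w$ of the corresponding paraboloids in (4) is semiconcave, and $\nabla w(x)=\dot X(0)$ for a.e. $x\in N_k$.

Suppose that $|N_k|>0$. By Alexandrov's theorem, $x\mapsto\dot X(0)$ is Lipschitz on a compact set $N\subset N_k$ of positive measure. The map $x\mapsto X(-t)$ on $N$ differs from the identity by $O(t)$ in Lipschitz norm, so its image has measure at least $|N|/2$ for small $t>0$. But this image lies in $T$, hence outside $N$, and within distance $Ct$ of $N$. Letting $t\to0$ gives a contradiction. □

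**Proposition 2.3.** *Let $\delta\ge0$ and let $u$ solve (1). Put $\lambda=\delta$ outside $T$, and on a.e. ray put*
$$\lambda(t)J(t)=\begin{cases}\delta J(b)+\int_t^bfJ&\text{if }X(b)\in\Omega,\\[2pt] \delta J(a)-\int_a^tfJ&\text{if }X(a)\in\Omega.\end{cases}\tag{6}$$
*The two expressions agree when both apply, and $(\lambda,u)$ solves (2).*

*Proof.* Let $F=f+\delta\Delta u\in L^2_{loc}(\Omega)$, with $F=f$ if $\delta=0$. On a.e. ray, $FJ=fJ+\delta\dot J$. For a compact set $S\subset\Omega$ define
$$\phi_S(x)=u(x)-\max_{z\in S}\big(u(z)-D(x,z)\big)\ge0.\tag{7}$$
Its zero set $S^-$ is compact. It consists of $S$ and the points from which a calibrated curve reaches $S$.

Suppose that $S^-\subset\Omega$. For small $\varepsilon$, the function $(\varepsilon-\phi_S)^+$ has compact support in $\Omega$. Moreover $u+(\varepsilon-\phi_S)^+\in\mathbb K$, since it is the maximum of two functions that are $1$-Lipschitz for $D$. Insert it in (1), divide by $\varepsilon$ and let $\varepsilon\to0$. This gives $\int_{S^-}F\le0$. Symmetrically, $\int_{S^+}F\ge0$ if the set $S^+$ of points reached from $S$ lies in $\Omega$.

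If $S$ avoids $T$ and all endpoints, then $S^-=S^+=S$. With Lemma 2.2 d), this proves that $F=0$ a.e. outside $T$.

Now take $S=X(t,Y')$, where $t$ is rational and $Y'$ is any compact subset of $\{y\in Y_i:a<t<b,\ X(a)\in\Omega\}$. Then $S^-$ is the union of the arcs $X([a,t],y)$, $y\in Y'$. Since $Y'$ is arbitrary, and by symmetry, we obtain on a.e. ray and for all $t$
$$\int_a^tFJ\le0\ \text{ if }X(a)\in\Omega,\qquad\int_t^bFJ\ge0\ \text{ if }X(b)\in\Omega.$$
If both endpoints are in $\Omega$, it follows that $\int_a^bFJ=0$. Formula (6) says that $(\lambda-\delta)J$ equals $\int_t^bFJ$ or $-\int_a^tFJ$. So it is consistent, and $\lambda\ge\delta$.

By (5), $(b-a)(J(a)+J(b))\le C\int_a^bJ$, whence $\lambda\in L^1(\Omega)$. Let $v\in\mathscr C_c^\infty(\Omega)$. At each endpoint of a ray, either $v$ or $(\lambda-\delta)J$ vanishes. Therefore
$$\int_\Omega(\lambda-\delta)\nabla u\cdot\nabla v=\int_Y\int_a^b(\lambda-\delta)J\,\tfrac d{dt}v(X)\,dt\,dy=\int_\Omega Fv.$$
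This is the equation in (2). It extends to $\mathrm{Lip}_0(\Omega)$ by truncation and mollification. Finally, $|\nabla u|=g$ on $T$. □

For $\delta=0$ and $f=1$ the only solution of (1) is $\psi$, and all its rays start on $\partial\Omega$.

**Lemma 2.4.** *Every transport density satisfies $\sigma(t)J(t)\ge\int_t^bJ$ a.e. on the rays of $\psi$.*

*Proof.* Use (7) with $u=\psi$. Since $|\nabla\psi|=g$ and $|\nabla(\psi-\phi_S)|\le g$, we have $\nabla\psi\cdot\nabla\phi_S\ge0$ a.e. in $\Omega$. Let $\gamma\in\mathscr C^1$ be nondecreasing with $\gamma(0)=0$. Test the equation with $\gamma(\psi)(1-\phi_S/\varepsilon)^+$, discard the nonpositive term and let $\varepsilon\to0$:
$$\int_{S^-\cap\Omega}\gamma(\psi)\le\int_{S^-\cap\Omega}\sigma g^2\gamma'(\psi).$$
Taking $S=X(t,Y')$ for arbitrary compact $Y'\subset Y_i\cap\{a<t<b\}$, and then letting $t\to b$, we get on a.e. ray
$$\int_a^b\gamma(\psi)J\,dt\le\int_a^b\sigma J\,\tfrac d{dt}\gamma(\psi)\,dt.$$
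Apply this to a countable family of functions $\gamma$ approximating unit steps. The claim follows at the Lebesgue points of $\sigma J$. □

## 3 Integrability of the Lagrange multiplier

*Proof of Theorem 1.1.* A solution of (1) exists by the direct method. Let $\lambda$ be given by (6), and put $\Lambda=\delta+\|f\|_\infty$. On any half of a ray whose endpoint lies in $\Omega$, (5) and the corresponding line of (6) give $\lambda\le C\Lambda$.

It remains to study the halves that reach $\partial\Omega$. By the symmetry $(u,f)\mapsto(-u,-f)$, we need only consider the set $Y^+$ of rays starting on $\partial\Omega$. Shift time so that such a ray is defined on $(0,\ell)$, and put $P(t)=J(\ell)/J(t)$. By (5) and (6),
$$\lambda\le\delta P+\frac{\|f\|_\infty}{J(t)}\int_t^\ell J,\qquad P\le C\Big(\frac\ell t\Big)^n,\qquad\ell J(\ell)\le C\int_{\ell/2}^\ell J.\tag{8}$$

a) From (5) and (8) we get $\lambda\le C\Lambda(\ell/t)^n$ and $\lambda J\le C\Lambda\ell^{-1}\int_0^\ell J$. On $\{\lambda>s\}$, the first inequality bounds $t$ and the second bounds $J$. Thus
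$$\int_{\{\lambda>s\}}J\,dt\le C(\Lambda/s)^{1+1/n}\int_0^\ell J.$$
Integration over $Y^+$ proves a).

b) On a ray in $Y^+$ we have $u=\psi$, so the ray is an initial arc of a ray of $\psi$. By Lemma 2.2 c), the two Jacobians are proportional on a.e. such ray. Lemma 2.4 and (8) give
$$\lambda\le\delta P+\|f\|_\infty\sigma\ \text{ on }(0,\ell),\qquad\ell P\le C\sigma\ \text{ on }(0,\ell/2).\tag{9}$$
We define $\pi^\delta=\delta P$ on the halves that reach $\partial\Omega$, and $\pi^\delta=0$ elsewhere.

Next we bound the total flux. Testing (2) with $\min\{u^+/\varepsilon,1\}$ gives
$$\frac1\varepsilon\int_{\{0<u<\varepsilon\}}\lambda|\nabla u|^2\le\|f\|_1.$$
Along a ray $|\nabla u|^2dt=du$, and $\lambda J\to\delta J(\ell)+\int_0^\ell fJ$ as $t\to0$. By Fatou's lemma,
$$\delta\int_{Y^+}J(\ell)\,dy\le2\|f\|_1.\tag{10}$$

Let $q=q_p$. Since $n(q-1)>1$, (8) implies, for all $M>0$,
$$\int_0^{\ell/2}\min\{P,M\}^{q-1}dt\le C\ell M^{q-d'}.\tag{11}$$
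Suppose first that $p<\infty$, and put $B=\ell^{-1}\int_0^{\ell/2}P^{p-1}dt$. Splitting at the level $M=B^{1/(p-d')}$, we find
$$\int_0^{\ell/2}P^{q-1}dt\le C\ell M^{q-d'}+\ell M^{q-p}B\le C(\ell^{p+1}B)^{\frac1{p+1}}.$$
Since $PJ=J(\ell)$, (9) gives
$$J(\ell)\,\ell^{p+1}B=\int_0^{\ell/2}(\ell P)^pJ\,dt\le C\int_0^\ell\sigma^pJ\,dt.$$
Hölder's inequality for the measure $J(\ell)\,dy$, together with (10), now yields
$$\int_{Y^+}\int_0^{\ell/2}P^qJ\,dt\,dy\le C\int_{Y^+}(\ell^{p+1}B)^{\frac1{p+1}}J(\ell)\,dy\le C\Big(\frac{\|\sigma\|_p\|f\|_1}\delta\Big)^{\frac p{p+1}}.$$
For $p=\infty$ the same bound, with exponent $1$, follows from (10) and from (11) with $M=C\|\sigma\|_\infty/\ell$. Taking $q$-th roots gives the estimate for $\pi^\delta$.

We pass to the limit as in [2, Section 4]. Along a sequence $\delta\to0$, we have $u^\delta\to u$ uniformly, and $\lambda^\delta\rightharpoonup\lambda$, $\lambda^\delta\nabla u^\delta\rightharpoonup\chi$ in $L^q$. Then $|\chi|\le\lambda g$, and $\int_\Omega\chi\cdot\nabla v=\int_\Omega fv$ for $v\in\mathrm{Lip}_0(\Omega)$. Moreover,
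$$\int_\Omega\lambda g^2=\lim\int_\Omega\lambda^\delta|\nabla u^\delta|^2=\int_\Omega fu=\int_\Omega\chi\cdot\nabla u.$$
Since $|\nabla u|\le g$, this forces $\chi=\lambda\nabla u$ and $\lambda(g-|\nabla u|)=0$. □

## 4 Optimality of the exponent

In this section and the next, $f=g=1$. Thus $\psi$ is the Euclidean distance to $\mathbb R^d\setminus\Omega$. The first lemma is the equivalence theorem of Brezis and Sibony [4], with its usual consequences.

**Lemma 4.1.** *For $\delta>0$, the solution $u$ of (1) also minimizes the energy over $\{v\in H_0^1(\Omega):v\le\psi\}$. In particular $u\ge0$ and $-\delta\Delta u\le1$. If $U\subset\Omega$ is open and a Lipschitz function $w$ satisfies*
$$-\delta\Delta w\le1\text{ and }w\le\psi\text{ in }U,\qquad w\le u\text{ on }\partial U,$$
*then $w\le u$ in $U$.*

*Proof.* Let $v$ be the minimizer below $\psi$, extended by zero. Comparison with $v^+$ shows that $v\ge0$. For $e\in\mathbb R^d$, the functions $\max\{v,v(\cdot+e)-|e|\}$ and $\min\{v,v(\cdot-e)+|e|\}$ lie between $0$ and $\psi$, and their energies add up to twice that of $v$. By uniqueness both equal $v$. So $v$ is $1$-Lipschitz and $v=u$. Downward variations give $-\delta\Delta u\le1$, and the competitor $u+(w-u)^+\mathbf 1_U$ gives the comparison principle. □

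**The pits.** Write $x=(x',x_d)$. Let $\chi_1$ be the first Dirichlet eigenfunction of the unit ball of $\mathbb R^n$, with eigenvalue $j^2$ and $\max\chi_1=\chi_1(0)=1$. Fix
$$c_1=\frac{\sinh j}{4\sinh6j},\qquad\eta=\frac{c_1}{60}.$$
A pit depends on parameters $0<\rho\le h\le\varepsilon\le\frac1{200}$, and on a continuous piecewise affine function $\beta:[0,3h]\to[0,\eta\varepsilon]$ with $\beta(0)=0$ and $0\le\beta'\le1/\rho$. Its depth is a $\mathscr C^{1,1}$ function $\varphi(s)$ of $s=|x'|$, made of four consecutive pieces.

- *Centre:* $\varphi(0)=\eta\varepsilon h$, and $\varphi'(s)=\varepsilon s/h+\beta(s)$ for $0\le s\le3h$.
- *Valley:* $\varphi''=-\varepsilon/h$, until $\varphi'=-\varepsilon$.
- *Wall:* $\varphi'=-\varepsilon$.
- *Rim:* $\varphi''=\min\{1+(\varphi'/h)^2,\ \varepsilon/h\}$, until $\varphi'=0$.

The rim has width at most $h+\frac\pi2h<3h$, and $\varphi>4\varepsilon h$ at the start of the wall. So the width of the wall can be chosen to make $\varphi$ vanish at the end of the rim. Beyond that point we put $\varphi=0$. Then
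$$0\le\varphi\le17\varepsilon h,\qquad|\varphi'|\le4\varepsilon,\qquad\varphi(s)=0\text{ for }s\ge30h.$$
Both of our choices of $\beta$ will have the following property:
$$\begin{gathered}D^2_{x'}\varphi=(1/\rho+\varepsilon/h)I\ \text{ on an open set }\Gamma\subset\{|x'|<\eta h\}\\ \text{with the measure of a ball of radius }\eta\varepsilon\rho.\end{gathered}\tag{12}$$

**The domain.** Let $\Omega_0$ be the set of points at distance less than $d+1$ from $\{|x'|\le1\}\times\{d+1\}$. It is convex and of class $\mathscr C^{1,1}$, and its boundary contains $\{|x'|\le1\}\times\{0\}$.

For each $k\ge k_0$, with $k_0$ large, take a pit with $h_k=2^{-k^2}$ and with $\varepsilon_k\to0$, $\rho_k$, $\beta_k$ to be specified. In $\{2^{-k-1}<|x'|<2^{-k}\}$ choose at least $c(2^{-k}/h_k)^n$ disjoint balls of radius $30h_k$, and centre a copy of this pit in each. Let $\Phi$ be the sum of all the depth functions, and set
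$$\Omega=\Omega_0\cup\{-\Phi(x')<x_d\le0\}.$$
The supports are disjoint and $\varepsilon_k\to0$, so the sum converges in $\mathscr C^1$. Hence $\Omega$ is a $\mathscr C^1$ domain homeomorphic to a ball. Its boundary is locally $\mathscr C^{1,1}$ away from the origin.

Let $\nu(z)$ be the inner unit normal, and let $\tau(z)$ be the radius of the largest ball in $\Omega$ touching $\partial\Omega$ at $z$. In the coordinates $x=z+t\nu(z)$, $0<t<\tau(z)$, which cover almost all of $\Omega$, we have
$$\psi=t,\qquad dx=J\,dt\,dS(z),\qquad J=\prod_{i=1}^n(1+\kappa_it).$$
On $\partial\Omega_0$ the curvatures $\kappa_i$ are nonpositive. In a pit,
$$\kappa_1=\frac{\varphi''}{(1+\varphi'^2)^{3/2}},\qquad\kappa_2=\dots=\kappa_n=\frac{\varphi'}{s(1+\varphi'^2)^{1/2}}.$$
An integration by parts in $t$ shows that $\sigma=J(t)^{-1}\int_t^\tau J$ is a transport density.

**Lemma 4.2.** *On rays starting in the centre of a pit, with $L=h/\varepsilon$,*
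$$\tau\le CL,\qquad\sigma\le CL^d(t+\rho)^{-n}.$$
*On almost all other rays, $\sigma\le C$. The constants depend only on $d$.*

*Proof.* Consider the ball of radius $\tau$ touching a point of a pit. Its part below $\{x_d=0\}$ is connected, and hence lies in that pit. If its centre is below this hyperplane, then $\tau\le17\varepsilon h$. Otherwise its section by the hyperplane has radius at most $30h$, so
$$900h^2\ge\tau^2-(\tau\nu_d-\varphi)^2\ge\max\{\tau\varphi,\ \tau^2|\nu'|^2\}.$$
In both cases
$$\tau\varphi\le900h^2,\qquad\tau|\varphi'|\le60h.\tag{13}$$
Off the rim we have $\varphi\ge\eta\varepsilon h$ or $|\varphi'|=\varepsilon$, so $\tau\le CL$.

For $t_1>t$, the ratio $(1+\kappa t_1)/(1+\kappa t)$ increases with $\kappa$. In the centre all $\kappa_i\le2/\rho$, which gives the stated bound. In the valley and on the wall all $\kappa_i\le2/L$, so $\sigma\le C\tau$. On the rim, $\kappa_i\le0$ for $i\ge2$, and $0\le\kappa_1\le1+3600/\tau^2$ by (13). Thus $\sigma\le\tau(1+\kappa_1\tau)\le C$. Outside the pits, $\sigma\le\tau$. □

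So the rays from the centre of a pit are short. We now show that the constraint is nevertheless active on some of them, up to a height that does not depend on $\delta$ or $\varepsilon$.

**Lemma 4.3.** *Let $0<\delta\le1$ and let $u$ solve (1). If $z$ is a point of a pit within distance $\eta h$ of its axis, then $u(z+t\nu(z))=t$ for $0\le t\le h$.*

*Proof.* We apply the comparison principle three times.

*Step 1.* Let $|x_0'|\le1$ and let $r$ be the distance to $(x_0',d+1)$. In the ball $\{r<d+1\}\subset\Omega$, put $w=d+1-r$ for $r\ge d$, and $w=1+\frac d2-\frac{r^2}{2d}$ for $r\le d$. Then $-\Delta w\le1$ and $w\le\psi$, and $w=0$ on the sphere. So $u\ge w$. Together with $u\ge0$, this gives
$$u\ge x_d\quad\text{in }\Omega\cap\{|x'|\le1,\ x_d\le1\}.\tag{14}$$
For the rest of the proof, translate the axis of the pit to $x'=0$.

*Step 2.* Let $|x_0'|=2h$ and $U=\Omega\cap\{|x'-x_0'|<h,\ x_d<5h\}$. In $U$ we have $x_d>-h$ and $\varphi\ge\varepsilon h/2$. Therefore
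$$\psi\ge\frac{x_d+\varphi}{\sqrt{1+16\varepsilon^2}}\ge x_d+\varphi-48\varepsilon^2h\ge x_d+\frac{\varepsilon h}4.$$
So the harmonic function
$$w=x_d+\frac{\varepsilon h}{4\sinh6j}\,\chi_1\Big(\frac{x'-x_0'}h\Big)\sinh\Big(j\Big(5-\frac{x_d}h\Big)\Big)$$
is at most $\psi$ on $\overline U$. On $\partial U\cap\Omega$ it equals $x_d$, which is at most $u$ by (14). Hence $w\le u$, and
$$u\ge x_d+c_1\varepsilon h\quad\text{on }\Omega\cap\{|x'|=2h,\ x_d\le4h\}.\tag{15}$$

*Step 3.* Now let $U=\Omega\cap\{|x'|<2h,\ x_d<4h\}$. Put $\nu=\nu(z)$ and write $x=z+t\nu+\xi$ with $\xi\perp\nu$. At $z$ we have $|\varphi'|\le2\eta\varepsilon$ and $\varphi\le3\eta\varepsilon h$. It follows that on $\overline U$
$$|t-x_d|\le10\eta\varepsilon h,\qquad|\xi|^2\le5h^2.$$

Let $B$ be the closed ball of radius $r=4h/\varepsilon$ centred at $z-r\nu$. Over $\{|x'|\le3h\}$ its upper boundary is a graph $x_d=-Q(x')$, tangent to $\partial\Omega$ at $z$, and
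$$D^2Q\le\tfrac2rI\le\tfrac\varepsilon hI\le D^2_{x'}\varphi.$$
So $Q\le\varphi$ there, and $B$ contains the centre of the pit. The nearest boundary point to any $x\in\overline U$ belongs to that centre, since it is within distance $5h$ of $x$ and the normals satisfy $|\nu'|\le4\varepsilon$. Consequently
$$\psi\ge\sqrt{(t+r)^2+|\xi|^2}-r\ge t+\frac\varepsilon{16h}|\xi|^2\quad\text{on }\overline U.$$

Since $10\eta\le\frac1{16}$, the harmonic function
$$w=t+\frac{10\eta\varepsilon}h\big(|\xi|^2-n(t-h)^2\big)$$
is at most $\psi$ on $\overline U$. On the side $|x'|=2h$, we have $w\le x_d+60\eta\varepsilon h\le u$ by (15). On the top $x_d=4h$, we have $(t-h)^2\ge8h^2$, so $w\le x_d\le u$ by (14). Therefore $u(z+h\nu)\ge w(z+h\nu)=h$. The lemma follows because $u$ is $1$-Lipschitz and $u(z)=0$. □

**Lemma 4.4.** *Assume (12). If $0<\delta\le1$ and $(\lambda,u)$ solves (2), then for $1\le q<\infty$ and $k\ge k_0$*
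$$\int_\Omega\lambda^q\ge c(d,q)\,\delta^q\,2^{-kn}\,\varepsilon_k^n\,h_k\Big(\frac{h_k}{\rho_k}\Big)^{n(q-d')}.\tag{16}$$

*Proof.* Over the set $\Gamma$ of a pit, the normal coordinates with $0<t<h$ form a smooth chart of an open subset of $\Omega$. In this chart $u=t$, by Lemma 4.3, and the equation in (2) reads $\partial_t(\lambda J)=-J$. So $\lambda J$ decreases in $t$, and $\lambda\ge\delta$ implies $\lambda\ge\delta J(h)/J(t)$ a.e.

By (12), all the curvatures lie in $[\frac1{2\rho},\frac2\rho]$. Hence $\lambda\ge\delta(h/6\rho)^n$ for $0<t<\rho$, on a set of measure at least $c\,\varepsilon^n\rho^d$. These sets are disjoint for different pits. Summing over the pits of index $k$ gives (16). □

*Proof of Theorem 1.2.* Choose
$$\varepsilon_k=2^{-k},\qquad L_k=\frac{h_k}{\varepsilon_k},\qquad\rho_k=L_k^{\,1+\frac1{n(q_p-d')}},\qquad\beta_k(s)=\min\{s/\rho_k,\ \eta\varepsilon_k\}.$$
For large $k$ we have $\rho_k\le h_k$, and (12) holds with $\Gamma=\{|x'|<\eta\varepsilon_k\rho_k\}$.

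If $p=\infty$, then $\rho_k^n=L_k^d$, and Lemma 4.2 shows that $\sigma$ is bounded.

Let $p<\infty$. The rays from the centre of a pit fill a set $W$ contained in a cylinder of radius $Ch$ and height $CL$. Since $\sigma J\le\int_0^\tau J$, Lemma 4.2 gives
$$\int_W\sigma^p\le C|W|\int_0^\infty\Big(\frac{L^d}{(t+\rho)^n}\Big)^{p-1}dt\le Ch^nL^{p+1}\Big(\frac L\rho\Big)^{n(p-d')}=Ch^n.$$
The sum of $h^n$ over all pits is finite, because their supports lie in disjoint balls of radius $30h$ inside the unit ball. So $\sigma\in L^p(\Omega)$.

Finally, for $q_p<q<\infty$ the right side of (16) is at least
$$c\,\delta^q\,2^{-Ck}\,h_k^{\,1-\frac{q-d'}{q_p-d'}}.$$
The exponent of $h_k=2^{-k^2}$ is negative, so this tends to infinity. Hence $\lambda\notin L^q(\Omega)$. □

## 5 The case of planar domains of class $\mathscr C^{1,\alpha}$

Here $d=2$, and constants may depend on $\Omega$, $\alpha$ and $\delta>0$. The improvement comes from the fact that a short ray of $u$ must continue as a much longer ray of $\psi$.

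**Lemma 5.1.** *Let $\Omega$ be of class $\mathscr C^{1,\alpha}$ and let $u$ solve (1). If a ray of $u$ starts on $\partial\Omega$ and has length $\ell$, the ray of $\psi$ containing it has length $\tau\ge c\,\ell^{1-\alpha}$.*

*Proof.* Since $\tau\ge\ell$, we may assume that $\ell$ is small. Choose coordinates in which the ray is $\{0\}\times(0,\ell)$. In a square of fixed size, $\Omega=\{x_2>\omega(x_1)\}$ with $|\omega(x_1)|\le M|x_1|^{1+\alpha}$. In this part of $\Omega$, the function $V=u-x_2$ satisfies
$$\Delta V\ge-1/\delta,\qquad V\le-\omega(x_1)\le M|x_1|^{1+\alpha}.\tag{17}$$
Both $V$ and $\nabla V$ vanish on the ray.

Let $0<s\le\ell$ and $K=32Ms^\alpha/\ell^2$. On the rectangle $(0,s)\times(\frac\ell4,\frac{3\ell}4)\subset\Omega$, consider
$$\overline V=-\frac{\omega(s)}sx_1+Kx_1\Big(x_2-\frac\ell2\Big)^2+\Big(Ks+\frac1\delta\Big)x_1(s-x_1).$$
We have $\Delta\overline V\le-1/\delta$. On the side $x_1=0$, $\overline V=V=0$. On the side $x_1=s$, $\overline V\ge-\omega(s)\ge V$. On the horizontal sides, $\overline V\ge Ms^\alpha x_1\ge V$. So $V\le\overline V$ in the rectangle.

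Comparing the derivatives in $x_1$ at $(0,\ell/2)$ gives
$$\omega(s)\le Ks^3+s^2/\delta\le C\ell^{\alpha-1}s^2.$$
The same holds for $\omega(-s)$. For $|s|\ge\ell$ the last bound follows directly from $|\omega(s)|\le M|s|^{1+\alpha}$. Thus $\Omega$ contains a disc of radius $c\,\ell^{1-\alpha}$ tangent to $\partial\Omega$ at the origin. □

*Proof of Theorem 1.3.* a) Since $u\ge0$, no ray ends on $\partial\Omega$. By (9), it suffices to estimate $P=J(\ell)/J(t)$ on the rays in $Y^+$.

In the plane with $g=1$, the Jacobian is affine in $t$. So $P\le2$, unless $J$ is a multiple of $t+\rho$ for some $0\le\rho<\ell$. We consider only rays of the latter kind. The Jacobian of the corresponding ray of $\psi$ is also a multiple of $t+\rho$. Letting $t\to0$ in Lemma 2.4 gives $\tau^2\le2\rho\|\sigma\|_\infty$. By Lemma 5.1,
$$P\le1+\ell/\rho\le1+C\ell^{2\alpha-1}.\tag{18}$$
This settles the case $\alpha\ge\frac12$.

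Let $\alpha<\frac12$. For small $r$, let $Y_r$ be the set of these rays with $r\le\ell<2r$. We claim that (10) improves to
$$\int_{Y_r}J(\ell)\,dy\le Cr^\alpha.\tag{19}$$
Let $W$ be the set swept by their arcs $r/2<t<r$, and put $\mu=\Delta u+1/\delta\ge0$. On these rays $J\Delta u=\dot J\ge J(\ell)/4r$. Hence
$$\int_{Y_r}J(\ell)\,dy\le8\int_W\mu.$$

Take $x^0\in W$ and use the coordinates of its ray. In $B(x^0,r/4)\subset\Omega$, the function $V+|x-x^0|^2/4\delta$ has Laplacian $\mu$ and vanishes at $x^0$. By (17), it is at most $Cr^{1+\alpha}$. Jensen's formula for subharmonic functions gives
$$\int_{B(x^0,r/8)}\mu\le Cr^{1+\alpha}.$$
Since $W$ lies within distance $r$ of $\partial\Omega$, it can be covered by $C/r$ such discs. This proves (19).

Let $s$ be large. At a point where $P>s$ we have $t<2\ell/s$ and $J(t)<J(\ell)/s$. By (18), we also have $\ell^{1-2\alpha}\le C/s$. Summing (19) over dyadic $r$, we obtain
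$$|\{P>s\}|\le Cs^{-2}\sum_{r^{1-2\alpha}\le C/s}r^{1+\alpha}\le Cs^{-2-\frac{1+\alpha}{1-2\alpha}}=Cs^{-q(\alpha)}.$$

b) We use the domain of Section 4, with
$$\varepsilon_k=h_k^\alpha,\qquad\rho_k=(h_k/\varepsilon_k)^2=h_k^{2-2\alpha}\le h_k.$$
To define $\beta$, omit the index $k$ and divide $[0,\eta h]$ into $N$ equal intervals. In each of them put $\beta'=1/\rho$ on a subinterval of length $\eta\varepsilon\rho/N$. Put $\beta'=0$ everywhere else. Then (12) holds.

The difference $\beta(s)-\min\{\varepsilon s/h,\eta\varepsilon\}$ is bounded by $\varepsilon/N$ and has Lipschitz constant at most $1/\rho$. So its $\mathscr C^{0,\alpha}$ seminorm is at most $1$ if $N=N_k$ is large enough. The remaining part of $\varphi'$ is bounded by $4\varepsilon$ and has Lipschitz constant at most $2\varepsilon/h$. Its seminorm is therefore at most $C\varepsilon h^{-\alpha}=C$. As the pits have disjoint supports, $\Phi\in\mathscr C^{1,\alpha}$.

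Since $\rho_k=L_k^2$, Lemma 4.2 shows that $\sigma$ is bounded. By Lemma 4.4, every solution of (2) with $0<\delta\le1$ satisfies
$$\int_\Omega\lambda^q\ge c\,\delta^q\,2^{-k}\,h_k^{\,1+\alpha-(1-2\alpha)(q-2)}\qquad\forall k\ge k_0.$$
For $q>q(\alpha)$ the exponent of $h_k$ is negative, and the right side tends to infinity. □
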